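# Sharp worst-case rates of the descent-direction-constrained gradient method for convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent-direction-constrained method decreases one objective along a direction that does not increase the others to first order, and its line search tests only that objective. This paper determines what the one-objective test costs in the first-order form of the method. The objectives are assumed convex with Lipschitz gradients, and the tested objective has a bounded level set. Accuracy is measured by the smallest value of the standard Pareto merit function among the first $N$ iterates. The worst case is shown to be of exact order $N^{-2/3}$ for two objectives and $N^{-1/2}$ for three or more, whereas steepest common descent achieves $O(1/N)$. The lower bounds are attained by infinitely differentiable problems in four and five variables. They also hold for the Hessian-based form of the method and for the constant-step GEM and DualProj updates. Finally, one convex biobjective problem with Lipschitz gradients attains the rate $k^{-2/3}$ at every iteration $k$, up to a logarithmic factor. Its iterates do not converge: they accumulate on a whole circle.

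**Key words:** Multiobjective optimization; descent-direction-constrained method; gradient projection; worst-case complexity; lower bounds

## 1. Introduction

A multiobjective problem asks for a point at which no objective can be improved without worsening another. Deterministic methods for finding such points fall into two groups. Scalarization methods fix weights or bounds in advance and solve a single-objective problem (Miettinen 1999). Descent methods compute a direction from local models of all the objectives, as in the steepest descent method of Fliege and Svaiter (2000) and the Newton method of Fliege et al. (2009).

The classical descent methods decrease every objective at every step, and their convex theory relies on this. For smooth convex problems with a bounded level set, steepest descent produces a convergent sequence (Graña Drummond and Svaiter 2005). It also has the rate $O(1/N)$ for any number of objectives (Fliege et al. 2019, Tanabe et al. 2023).

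The descent-direction-constrained method of Anonymous (n.d.), called *the source paper* below, gives up common descent. It selects one objective, turns the models of the others into constraints on the direction, and applies the Armijo test to the selected objective alone. The source paper studies local rates under strong convexity. It expects the first-order subproblem, its problem (10), to be the slowest case, but gives no rate for it.

The same first-order direction is used in continual learning under the names GEM and A-GEM (Lopez-Paz and Ranzato 2017, Chaudhry et al. 2019). The closest analyses are the following.

- Hu et al. (2026) prove an $O(N^{-1/2})$ stationarity rate for a class of projected directions that includes DualProj, a symmetric version of GEM. Their $O(1/N)$ theorem for convex problems assumes that all objectives decrease monotonically.
- Quinton and Rey (2024) prove convergence of the objective values for the related UPGrad method on convex problems, assuming bounded weights and a compact Pareto front.
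- Cao et al. (2025) give stationarity rates for a related dynamic barrier direction in nonconvex bilevel optimization.

A direction that is tangent to a level set generally increases the corresponding convex objective, however short the step. The monotone theory therefore does not apply. To our knowledge, the true convex rate of these methods has not been determined.

In this study, we ask how slow the method can be on convex problems, and find that the answer depends on the number $m$ of objectives. Let $u$ be the merit function of Tanabe et al. (2023). For convex objectives with Lipschitz gradients and a bounded level set of the selected objective, we prove that

$$
\text{the worst case of }\min_{0\le k<N}u(x_k)\text{ is }
\begin{cases}\Theta(N^{-2/3}),& m=2,\\ \Theta(N^{-1/2}),& m\ge3.\end{cases}
$$

First, we record the $O(N^{-1/2})$ bound, which follows from a standard argument. Next, we improve it for two objectives. The proof combines the moving comparison point of Zinkevich (2003) with polygonal approximation of a convex curve (Rote 1992). Then, we construct matching examples in fixed dimension, using smooth convex interpolation in the manner of Taylor et al. (2017). Finally, we obtain a convex problem on which the iterates do not converge. Bolte and Pauwels (2022) gave examples of this kind for other algorithms by a different construction.

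Section 2 states the assumptions, and Section 3 describes the method. Section 4 proves the upper bounds, Section 5 constructs the worst-case problems, and Section 6 concludes. No result of the source paper is used in the proofs.

## 2. Preliminary Results and Analysis

We consider

$$
\min_{x\in\mathbb R^n}\ F(x)=[f_1(x),\dots,f_m(x)]^{\mathrm T},\qquad m\ge2, \tag{MOP}
$$

with starting point $x_0$. The selected objective is $f_1$, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The set $S=\{x: f_1(x)\le f_1(x_0)\}$ has diameter at most $D$.*

For $L,D>0$, let $\mathcal P_m(L,D)$ be the class of pairs $(F,x_0)$, in any dimension, that satisfy both assumptions.

**Definition 1.** *A point $x$ is weakly Pareto optimal if no $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. The merit function is*

$$
u(x)=\sup_{z\in\mathbb R^n}\ \min_{1\le i\le m}\ \{f_i(x)-f_i(z)\}.
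$$

Thus $u(x)$ is the largest amount by which all objectives can be improved together. It is nonnegative and vanishes exactly at the weakly Pareto optimal points. For $x\in S$, the supremum can be restricted to the compact set $S$. Hence it is attained, and $u$ is continuous on $S$. Steepest descent with constant step $1/\ell$, $\ell>L$, satisfies $u(x_k)\le \ell D^2/(2k)$ on this class (Tanabe et al. 2023, Theorem 5.2).

## 3. Descent-direction-constrained gradient method

Let $s(x)$ and $\theta(x)$ be the solution and the optimal value of

$$
\min_{s\in\mathbb R^n}\ \nabla f_1(x)^{\mathrm T}s+\tfrac12\|s\|^2
\quad\text{s.t.}\quad \nabla f_i(x)^{\mathrm T}s\le0,\quad i=2,\dots,m. \tag{1}
$$

The constraints are linear. Therefore a feasible $s$ solves (1) if and only if there are multipliers with

$$
s=-\nabla f_1(x)-\sum_{i\ge2}\lambda_i\nabla f_i(x),\qquad \lambda_i\ge0,\qquad \lambda_i\nabla f_i(x)^{\mathrm T}s=0. \tag{2}
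$$

In particular, $\nabla f_1(x)^{\mathrm T}s(x)=-\|s(x)\|^2$ and $\theta(x)=-\frac12\|s(x)\|^2$.

**Algorithm 1** Descent-direction-constrained gradient method

**Initialization.** Fix $x_0$ and $\sigma\in(0,1)$.

**Main loop.** For $k=0,1,\dots$:

(a) Compute $s_k=s(x_k)$.

(b) Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f_1(x_k+ts_k)\le f_1(x_k)+\sigma t\,\theta(x_k)$.

(c) Set $x_{k+1}=x_k+t_ks_k$.

**Remark 1.** The main loop of the source paper selects a new objective only when $\theta(x_k)=0$. Then $u(x_k)=0$ by Lemma 1 below, so one selected objective suffices for our question. The *Hessian-based form* of the method, subproblem (8) of that paper, adds the constraints $\nabla f_i^{\mathrm T}s+\frac12s^{\mathrm T}\nabla^2f_i\,s\le0$ for $i\ge2$. It also replaces $\|s\|^2$ by $s^{\mathrm T}\nabla^2f_1\,s$ when that Hessian is positive definite. It coincides with (1) wherever all Hessians vanish.

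Throughout, we write

$$
t_*=\min\Big\{1,\frac1{2L}\Big\},\qquad E=\frac{LD^2}{\sigma}.
$$

**Lemma 1.** *Let $(F,x_0)\in\mathcal P_m(L,D)$. If $f_i(z)\le f_i(x)$ for all $i\ge2$, then*

$$
s(x)^{\mathrm T}(z-x)\ge f_1(x)-f_1(z). \tag{3}
$$

*Consequently, $u(x)\le D\|s(x)\|$ for $x\in S$.*

**Proof:** Convexity gives $-\nabla f_i(x)^{\mathrm T}(z-x)\ge f_i(x)-f_i(z)$ for every $i$. Combining these inequalities with the weights in (2) gives (3). For the last claim, take a point $z\in S$ that attains $u(x)$. □

**Lemma 2.** *Let $(F,x_0)\in\mathcal P_m(L,D)$. Then $x_k\in S$ and $t_*\le t_k\le1$ for all $k$, and*

$$
\sum_{k\ge0}\|x_{k+1}-x_k\|^2\le\sum_{k\ge0}t_k\|s_k\|^2\le E. \tag{4}
$$

*Moreover, for $j\le k$ and $i\ge2$,*

$$
0\le f_1(x_j)-f_1(x_k)\le \frac E2,\qquad f_i(x_k)-f_i(x_j)\le\frac{LE}2. \tag{5}
$$

**Proof:** We have $f_1(x_k+ts_k)\le f_1(x_k)-t(1-Lt/2)\|s_k\|^2$. Every $t\le1/L$ therefore passes the test in (b), and $t_k\ge t_*$.

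Each step decreases $f_1$ by at least $\frac\sigma2t_k\|s_k\|^2$. Since $S$ contains a minimizer of $f_1$, the total decrease is at most $LD^2/2$. This proves (4) and the first part of (5).

For $i\ge2$, the constraint in (1) gives $f_i(x_{k+1})-f_i(x_k)\le\frac L2\|x_{k+1}-x_k\|^2$. Summing and using (4) completes the proof. □

## 4. Convergence Analysis

### 4.1. Any number of objectives

**Theorem 1.** *Let $(F,x_0)\in\mathcal P_m(L,D)$. Then $u(x_k)\to0$, every accumulation point of $\{x_k\}$ is weakly Pareto optimal, and for all $N\ge1$*

$$
\min_{0\le k<N}u(x_k)\le D\sqrt{\frac{E}{t_*N}}.
$$

**Proof:** Lemmas 1 and 2 give $\sum_ku(x_k)^2\le D^2E/t_*$. The claims follow from this bound and the continuity of $u$ on $S$. □

### 4.2. Two objectives

Since $f_2$ may increase, a point that dominates $x_k$ need not dominate the earlier iterates. We therefore compare the iterates with a moving point. For $m=2$, this point can travel in one direction along a polygon with few edges.

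**Lemma 3.** *Let $W$ be convex and $1$-Lipschitz on an interval of length at most $H$, and let $M\ge1$ be an integer. There is a partition into at most $2M$ subintervals such that the piecewise linear interpolant $\widehat W$ satisfies $\widehat W\le W+H/(2M^2)$.*

**Proof:** Divide the interval into $M$ equal parts. Add the at most $M-1$ points where the nondecreasing right derivative of $W$ crosses the levels $-1+2j/M$, $1\le j<M$. Each subinterval has length at most $H/M$, and the slope varies by at most $2/M$ in its interior. The interpolation error is at most a quarter of the product of these two numbers. □

**Theorem 2.** *Let $(F,x_0)\in\mathcal P_2(L,D)$ and $H=(1+L)E/4$. Then, for all $N\ge1$,*

$$
\min_{0\le k<N}u(x_k)\le\max\left\{\frac{10D^2+2E}{t_*N},\ \frac{4(D^4H)^{1/3}}{(t_*N)^{2/3}}\right\}.
$$

**Proof:** Let $\varepsilon=\min_{k<N}u(x_k)$, and assume $\varepsilon>0$.

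First, we parametrize the front. Define

$$
W(\xi)=\min_{z\in S}\max\{f_1(z)+\xi,\ f_2(z)-\xi\},\qquad \xi_k=\tfrac12\big(f_2(x_k)-f_1(x_k)\big).
$$

The function $W$ is convex and $1$-Lipschitz, so $W(\xi)+\xi$ is nondecreasing. Since $f_1(x_k)+\xi_k=f_2(x_k)-\xi_k$, Definition 1 gives

$$
W(\xi_k)-\xi_k=f_1(x_k)-u(x_k),\qquad W(\xi_k)+\xi_k=f_2(x_k)-u(x_k). \tag{6}
$$

Next, we make the parameter monotone. Put $\hat\xi_k=\min_{k\le j<N}\xi_j$. This sequence is nondecreasing, and (5) gives $\hat\xi_{N-1}-\hat\xi_0\le H$. We claim that

$$
W(\hat\xi_k)-\hat\xi_k\le f_1(x_k)-\varepsilon,\qquad W(\hat\xi_k)+\hat\xi_k\le f_2(x_k)-\varepsilon. \tag{7}
$$

For the first inequality, write $\hat\xi_k=\xi_j$ with $j\ge k$, and use (6) and $f_1(x_j)\le f_1(x_k)$. For the second, use (6), $\hat\xi_k\le\xi_k$, and the monotonicity of $W(\xi)+\xi$.

Then, we build the comparison points. Apply Lemma 3 on $[\hat\xi_0,\hat\xi_{N-1}]$ with $M=\lceil\sqrt{H/\varepsilon}\,\rceil$, so that $\widehat W\le W+\varepsilon/2$. At each partition point choose a minimizer $z(\xi)\in S$ in the definition of $W(\xi)$, and interpolate $z(\xi)$ linearly between these points. By convexity,

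$$
f_1(z(\xi))+\xi\le\widehat W(\xi),\qquad f_2(z(\xi))-\xi\le\widehat W(\xi).
$$

Set $z_k=z(\hat\xi_k)\in S$. By (7), $f_i(z_k)\le f_i(x_k)-\varepsilon/2$ for $i=1,2$. The points $z_k$ move in one direction along a polygon with at most $2M$ edges, each of length at most $D$. Hence

$$
\sum_{k<N-1}\|z_{k+1}-z_k\|\le2MD.
$$

Finally, (3) gives $s_k^{\mathrm T}(z_k-x_k)\ge\varepsilon/2$, and so

$$
\|x_{k+1}-z_k\|^2\le\|x_k-z_k\|^2-t_k\varepsilon+\|x_{k+1}-x_k\|^2.
$$

Replacing $z_k$ by $z_{k+1}$ on the left increases that side by at most $2D\|z_{k+1}-z_k\|$. Summing and using (4), we obtain

$$
Nt_*\varepsilon\le D^2+4MD^2+E\le(5D^2+E)+4D^2\sqrt{H/\varepsilon}.
$$

One of the two terms on the right is at least $Nt_*\varepsilon/2$, which proves the theorem. □

## 5. Worst-Case Problems

In both examples, the last coordinate changes sign at every step, as in the edge-of-stability regime of gradient descent (Cohen et al. 2021). The selected objective does not depend on this coordinate near the iterates, so the line search does not detect the oscillation. Each step raises the other objectives slightly and moves the iterate along the front. Meanwhile, the best values of the remaining coordinates keep changing, and the iterate lags behind them.

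### 5.1. Auxiliary results

The first lemma is a version of the interpolation theorem of Taylor et al. (2017). We include the proof because we need local affinity and the estimate (9).

**Lemma 4.** *Let $(x_k,G_k,\phi_k)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ be a finite or infinite sequence with $\{G_k\}$ bounded. Put*

$$
\ell_k(x)=\phi_k+G_k^{\mathrm T}(x-x_k),\qquad B_{jk}=\phi_j-\ell_k(x_j).
$$

*Suppose that, for some $\Lambda>0$,*

$$
B_{jk}\ge\frac1\Lambda\|G_j-G_k\|^2\ \text{ for all }j,k,\qquad \inf_{k\ne j}B_{jk}>0\ \text{ for each }j. \tag{8}
$$

*Then there is a convex function $\phi$ with $\Lambda$-Lipschitz gradient that equals $\ell_j$ near each $x_j$ and satisfies, for all $j$ and $v$,*

$$
\phi(x_j+v)\le\phi_j+G_j^{\mathrm T}v+\sup_k\Big\{(G_k-G_j)^{\mathrm T}v-\tfrac12B_{jk}\Big\}. \tag{9}
$$

**Proof:** We have $\ell_k(x_j+v)=\phi_j-B_{jk}+G_k^{\mathrm T}v$. Thus $\Phi=\sup_k\{\ell_k+\|G_k\|^2/(2\Lambda)\}$ is finite and convex. Its Moreau envelope

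$$
\phi(x)=\min_{x'}\Big\{\Phi(x')+\frac\Lambda2\|x-x'\|^2\Big\}
$$

is convex with $\Lambda$-Lipschitz gradient. The envelope of $\ell_k+\|G_k\|^2/(2\Lambda)$ is $\ell_k$, so $\phi\ge\ell_k$. Choosing $x'=x-G_j/\Lambda$ gives

$$
\phi(x)\le\sup_k\Big\{\ell_k(x)+\frac1{2\Lambda}\|G_k-G_j\|^2\Big\},
$$

and (9) follows from (8). For small $v$, the supremum in (9) is zero. Hence $\phi=\ell_j$ near $x_j$. □

Let $e$ denote the first coordinate vector. The next lemma turns a prescribed trajectory into a run of the method.

**Lemma 5.** *Let $K$ be $\{0,\dots,N-1\}$ or the set of all nonnegative integers. Let $\phi_2,\dots,\phi_m$ be convex with $\Lambda$-Lipschitz gradients and affine near each $x_k$, $k\in K$. Suppose that, for $k\in K$ and $d_k=x_{k+1}-x_k$:*

1. *$d_k=e-\sum_{i\ge2}\lambda_{ik}\nabla\phi_i(x_k)$ with $\lambda_{ik}>0$, and $\nabla\phi_i(x_k)^{\mathrm T}d_k=0$ for $i\ge2$;*
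2. *there are $v_k$ and $\gamma_k>0$ with $e^{\mathrm T}v_k\ge\gamma_k$ and $\phi_i(x_k+v_k)\le\phi_i(x_k)-\gamma_k$ for $i\ge2$;*
3. *$x_k$, $x_{k+1}$ and $x_k+v_k$ have norm at most $R$.*

*Then, for all $L,D>0$, there are $\kappa,c>0$, depending only on $L,D,\Lambda,R$, and a problem in $\mathcal P_m(L,D)$ with the following properties for $k\in K$. The $k$th iterate of Algorithm 1 is $\kappa x_k$, the step length is $1$, and $u(\kappa x_k)\ge c\gamma_k$. The objectives are coercive and affine near these iterates. If $K$ is finite, they can be taken in $C^\infty$.*

**Proof:** Let $\Psi$ be the squared distance to the ball $\{\|x\|\le R+2\}$, convolved with an even $C^\infty$ probability density supported in the unit ball. Then $\Psi$ is convex and $C^\infty$, has a $2$-Lipschitz gradient, and vanishes for $\|x\|\le R+1$. By Jensen's inequality, it is at least that squared distance. With $\eta=\min\{1,L/(\Lambda+2)\}$, define

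$$
f_1(x)=-e^{\mathrm T}x+\eta\Psi(x),\qquad f_i=\eta(\phi_i+\Psi)\quad(i\ge2). \tag{10}
$$

These functions are coercive and satisfy Assumption 1. The diameter of $S$ is at most some $D_0=D_0(\eta,R)$.

By condition 1 and (2), $s(x_k)=d_k$ and $e^{\mathrm T}d_k=\|d_k\|^2$. Hence $f_1(x_{k+1})=f_1(x_k)-\|d_k\|^2$, and the unit step is accepted. Condition 2 gives $u(x_k)\ge\eta\gamma_k$.

Now replace $F(x)$ by $\kappa^2F(x/\kappa)$, where $\kappa=D/D_0$. This preserves $L$, multiplies the iterates and the diameter by $\kappa$, and multiplies $u$ by $\kappa^2$.

If $K$ is finite, first convolve each $\phi_i$ with an even $C^\infty$ probability density of small support. This preserves convexity, the constant $\Lambda$, and the affine pieces near the $x_k$. It changes the values by a uniformly small amount, so condition 2 still holds with $\gamma_k/2$. □

### 5.2. Two objectives

**Lemma 6.** *There are absolute constants $\beta,\rho\in(0,\frac1{10}]$ and $c_0>0$ with the following property. Suppose that*

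$$
0<b_k\le\beta,\qquad 0\le b_k-b_{k+1}\le b_k^3,\qquad \sum_{k\ge0}b_k^3\le\tfrac12. \tag{11}
$$

*Then the hypotheses of Lemma 5 hold for all $k\ge0$ with $m=2$, $n=4$, $\Lambda=12$, $R=3$ and $\gamma_k=c_0b_k^2$. The trajectory is $x_k=(\tau_k,y_k,w_k)\in\mathbb R\times\mathbb R^2\times\mathbb R$, where $\{\tau_k\}$ converges, $w_k\to0$, and*

$$
y_k=\rho(\cos\psi_k,\sin\psi_k),\qquad \psi_k=\sum_{j<k}b_j^2.
$$

**Proof:** Write $\Delta a_k=a_{k+1}-a_k$ for any sequence $\{a_k\}$. The letter $C$ denotes absolute constants independent of $\beta,\rho\in(0,\frac1{10}]$. By (11), $0.99\,b_k\le b_{k+1}\le b_k$.

*Step 1. The trajectory.* Put $r_k=\frac12b_k^{3/2}$ and $w_k=(-1)^kr_k$. Let $\delta_k$ be the smaller root of

$$
\delta(1-\delta)=\|\Delta y_k\|^2+(r_k+r_{k+1})^2.
$$

Since $\frac12\rho b_k^2\le\|\Delta y_k\|\le\rho b_k^2$, the right side lies between $0.97\,b_k^3$ and $1.1\,b_k^3$. Hence $\frac12b_k^3\le\delta_k\le2b_k^3$.

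Put $\tau_k=\sum_{j<k}\delta_j$, which increases to a limit $\tau_\infty\le1$. By construction, $e^{\mathrm T}d_k=\delta_k=\|d_k\|^2$. Define

$$
\mu_k=\frac{1+\tau_k}{1-\delta_k}\in[1,3],\qquad G_k=\mu_k(e-d_k)=\big(1+\tau_k,\ g_k,\ (-1)^k\omega_k\big),
$$

where $g_k=-\mu_k\Delta y_k$ and $\omega_k=\mu_k(r_k+r_{k+1})\le6r_k$. Then $G_k^{\mathrm T}d_k=0$. Condition 1 of Lemma 5 therefore holds with $\lambda_{2k}=1/\mu_k$, provided that $\nabla\phi_2(x_k)=G_k$.

*Step 2. Increments.* We have $|\Delta\mu_k|\le Cb_k^3$ and $|\Delta r_k|\le b_k^{7/2}$. In complex notation,

$$
\|\Delta y_{k+1}-\Delta y_k\|=\rho\,\big|\exp(\mathrm ib_{k+1}^2)+\exp(-\mathrm ib_k^2)-2\big|\le3\rho b_k^4.
$$

It follows that $\|\Delta g_k\|\le C\rho b_k^4$ and $|\Delta\omega_k|\le Cb_k^{7/2}$.

Extend $b,y,r,g,\omega$ to piecewise linear functions of $\tau\in[0,\tau_\infty)$ with nodes $\tau_k$. Dividing the increments by $\delta_k$ gives, almost everywhere,

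$$
|b'|\le2,\qquad \|y'\|\le\frac{2\rho}b,\qquad \|g'\|\le C\rho b,\qquad |r'|+|\omega'|\le C\sqrt\beta. \tag{12}
$$

For any $\tau,\tilde\tau$ in this interval, with $q=|\tilde\tau-\tau|$, we obtain

$$
b(\tau)\|y(\tilde\tau)-y(\tau)\|\le8\rho q,\qquad \|g(\tilde\tau)-g(\tau)\|\le C\rho\big(b(\tau)q+q^2\big). \tag{13}
$$

For the first inequality, use $\|y\|\le\rho$ if $q\ge b(\tau)/4$. Otherwise $b\ge b(\tau)/2$ between the two points, and (12) applies. The second inequality follows by integrating $\|g'\|\le C\rho(b(\tau)+2q)$.

*Step 3. Interpolation.* Remove the alternating signs by setting

$$
\bar x(\tau)=(\tau,y(\tau),r(\tau)),\qquad \bar G(\tau)=(1+\tau,g(\tau),\omega(\tau)),\qquad \phi_k=\int_0^{\tau_k}\bar G^{\mathrm T}\bar x'\,d\tau.
$$

Integration by parts gives

$$
\bar B_{jk}:=\phi_j-\phi_k-\bar G(\tau_k)^{\mathrm T}\big(\bar x(\tau_j)-\bar x(\tau_k)\big)
=\int_{\tau_k}^{\tau_j}\bar G'(\tau)^{\mathrm T}\big(\bar x(\tau_j)-\bar x(\tau)\big)\,d\tau.
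$$

By (12) and (13), the integrand differs from $\tau_j-\tau$ by at most $C(\rho^2+\beta)|\tau_j-\tau|$. Fix $\rho$ and $\beta$ so small that $C(\rho^2+\beta)\le\frac12$ and $\|\bar G'\|^2\le2$. Then, for either order of $j$ and $k$,

$$
\bar B_{jk}\ge\tfrac14(\tau_j-\tau_k)^2\ge\tfrac18\|\bar G(\tau_j)-\bar G(\tau_k)\|^2.
$$

Let $\chi_{jk}$ be $1$ if $j-k$ is odd and $0$ otherwise. Restoring the signs gives

$$
B_{jk}=\bar B_{jk}+2\omega_kr_j\chi_{jk},\qquad
\|G_j-G_k\|^2=\|\bar G(\tau_j)-\bar G(\tau_k)\|^2+4\omega_j\omega_k\chi_{jk}.
$$

Since $\omega_j\le6r_j$ and $\{\tau_k\}$ is strictly increasing, (8) holds with $\Lambda=12$. We take as the second objective the function $\phi$ given by Lemma 4.

*Step 4. A dominating point.* For a small absolute constant $h\in(0,\frac12]$, put

$$
\gamma_j=\frac{h\rho b_j^2}{16},\qquad v_j=\Big(\gamma_j,\ -h\frac{g_j}{\|g_j\|},\ 0\Big).
$$

Since $\|g_j\|\ge\frac12\rho b_j^2$, we have $G_j^{\mathrm T}v_j\le2\gamma_j-8\gamma_j=-6\gamma_j$.

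Let $q=|\tau_k-\tau_j|$, and take $h$ small enough that $Ch\rho\le\frac1{16}$. By (13) and $B_{jk}\ge q^2/4$,

$$
\begin{aligned}
(G_k-G_j)^{\mathrm T}v_j-\tfrac12B_{jk}
&\le(\gamma_j+Ch\rho b_j)\,q-\frac{q^2}{16}\\
&\le4(\gamma_j+Ch\rho b_j)^2
\le8\gamma_j^2+128C^2h\rho\,\gamma_j.
\end{aligned}
$$

For small $h$, the right side is at most $2\gamma_j$. Thus (9) gives $\phi(x_j+v_j)\le\phi(x_j)-4\gamma_j$, which is condition 2. Condition 3 holds because $\|x_j\|\le2$ and $\|v_j\|\le1$. □

**Theorem 3.** *For all $L,D>0$ there is $c>0$ such that the following hold for every $\sigma\in(0,1)$.*

1. *For every $N\ge1$, there is a $C^\infty$ problem in $\mathcal P_2(L,D)$ on $\mathbb R^4$ for which $u(x_k)\ge cN^{-2/3}$ for all $k<N$.*
2. *There is a problem in $\mathcal P_2(L,D)$ on $\mathbb R^4$ for which*
$$
u(x_k)\ge\frac{c}{(k+2)^{2/3}\log^{4/3}(k+2)}\qquad\text{for all }k\ge0,
$$
*and the accumulation points of $\{x_k\}$ form a circle of positive radius.*

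**Proof:** We first prove item 1. Let $b_k=\beta N^{-1/3}$ for $k\le N$, and $b_{k+1}=b_k-b_k^3$ for $k\ge N$. Then $\sum_kb_k^3\le\beta^3+\beta$, so (11) holds. Apply Lemma 6, and then Lemma 5 with $K=\{0,\dots,N-1\}$.

To prove item 2, let

$$
b_k=\big((k+k_0)\log^2(k+k_0)\big)^{-1/3}.
$$

If the absolute constant $k_0$ is large, then $b_k\le\beta$, $\sum_kb_k^3\le\frac12$, and $0\le b_k-b_{k+1}\le b_k/(k+k_0)\le b_k^3$. Lemmas 6 and 5 give the lower bound.

Moreover, $\sum_kb_k^2=\infty$, so the angles $\psi_k$ tend to infinity with increments tending to zero. The accumulation set is therefore the circle $\{\kappa(\tau_\infty,y,0):\|y\|=\rho\}$. □

### 5.3. Three or more objectives

With two constraints, the iterates can zigzag across the front while advancing along it. This removes the gain of Theorem 2.

**Theorem 4.** *For all $L,D>0$ there is $c>0$ such that, for all $m\ge3$, $N\ge1$ and $\sigma\in(0,1)$, some $C^\infty$ problem in $\mathcal P_m(L,D)$ on $\mathbb R^5$ satisfies $u(x_k)\ge cN^{-1/2}$ for all $k<N$.*

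**Proof:** It suffices to verify the hypotheses of Lemma 5 for $m=3$. For larger $m$, repeat the last function and divide its multiplier equally among the copies. We label the two functions $\phi^+$ and $\phi^-$, and put $\varepsilon=1/(100\sqrt N)$.

*Step 1. The trajectory.* For $\zeta=X+\mathrm iY\in\mathbb C$, define

$$
P(\zeta)=(Y,\ X+Y,\ 2X+Y)^{\mathrm T},\qquad A=\operatorname{diag}(0,1,2),\qquad a=(1,2,5)^{\mathrm T},
$$

and write $\|p\|_A^2=p^{\mathrm T}Ap$. Direct calculation gives

$$
P(\mathrm i\zeta)+AP(\zeta)=Xa,\qquad \|P(\zeta)\|_A^2=9X^2+10XY+3Y^2\ge\tfrac16|\zeta|^2. \tag{14}
$$

For $|\zeta|\le\frac12$, we also have $\|P(\mathrm i\zeta)\|^2\le2$ and $\|AP(\zeta)\pm a\|\le8$. For such $\zeta$, the map

$$
\delta\mapsto\frac{16\varepsilon^2}{1-\delta}+\varepsilon^2(1-\delta)\|P(\mathrm i\zeta)\|^2
$$

sends $[0,\frac12]$ into itself and is a contraction with constant at most $66\varepsilon^2$. Its fixed point $\delta(\zeta)$ lies in $[16\varepsilon^2,19\varepsilon^2]$ and is $9\varepsilon^2$-Lipschitz in $\zeta$.

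Starting from $\zeta_0=\frac14$, set

$$
\delta_k=\delta(\zeta_k),\qquad \zeta_{k+1}=\big(1+\mathrm i\varepsilon(1-\delta_k)\big)\zeta_k.
$$

The modulus $|\zeta_k|$ is strictly increasing. It stays in $[\frac14,\frac12]$ for $k\le N$, because $(1+\varepsilon^2)^N<4$. Define $x_k=(\tau_k,p_k,w_k)\in\mathbb R\times\mathbb R^3\times\mathbb R$ by

$$
\tau_k=\sum_{j<k}\delta_j,\qquad p_k=P(\zeta_k),\qquad w_k=2\varepsilon(-1)^k.
$$

Then $\Delta p_k=\varepsilon(1-\delta_k)P(\mathrm i\zeta_k)$, and the fixed point equation states that $e^{\mathrm T}d_k=\delta_k=\|d_k\|^2$.

*Step 2. Gradients and multipliers.* For $k<N$, put

$$
G_k^\pm=\big(1,\ \varepsilon(Ap_k\pm a),\ (-1)^k\omega_k^\pm\big),\qquad
\omega_k^\pm=\frac{\delta_k+\varepsilon(Ap_k\pm a)^{\mathrm T}\Delta p_k}{4\varepsilon}.
$$

Then $(G_k^\pm)^{\mathrm T}d_k=0$. The second term in the numerator has absolute value at most $12\varepsilon^2$, so $\varepsilon\le\omega_k^\pm\le8\varepsilon$. Moreover, $\omega_k^\pm$ is a $C\varepsilon$-Lipschitz function of $\zeta_k$, with $C$ an absolute constant.

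Let

$$
\lambda_k^\pm=\tfrac12(1-\delta_k)(1\mp\operatorname{Re}\zeta_k)\ge\tfrac15.
$$

By (14), the first four coordinates of $e-d_k-\lambda_k^+G_k^+-\lambda_k^-G_k^-$ vanish. This vector is orthogonal to $d_k$, whose last coordinate is nonzero. Hence it is zero, which gives condition 1 of Lemma 5.

*Step 3. Interpolation.* Prescribe the values

$$
\phi_k^\pm=\tau_k+\varepsilon\big(\tfrac12\|p_k\|_A^2\pm a^{\mathrm T}p_k\big).
$$

For either sign, with $\chi_{jk}$ as before,

$$
B_{jk}=\frac\varepsilon2\|p_j-p_k\|_A^2+4\varepsilon\omega_k\chi_{jk}\ge\frac\varepsilon{12}|\zeta_j-\zeta_k|^2+4\varepsilon\omega_k\chi_{jk},
$$

while

$$
\begin{aligned}
\|G_j-G_k\|^2&=\varepsilon^2\|A(p_j-p_k)\|^2+(\omega_j-\omega_k)^2+4\omega_j\omega_k\chi_{jk}\\
&\le C\varepsilon^2|\zeta_j-\zeta_k|^2+32\varepsilon\omega_k\chi_{jk}.
\end{aligned}
$$

The $\zeta_k$ are distinct, so (8) holds with an absolute constant $\Lambda$. Lemma 4 provides $\phi^+$ and $\phi^-$.

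*Step 4. A dominating point.* Let $q_j$ be obtained from $p_j$ by changing its first coordinate so that $a^{\mathrm T}q_j=0$. Then $Aq_j=Ap_j$. Put $\gamma=\varepsilon/768$ and $v_j=(\gamma,-\frac12q_j,0)$. For either sign,

$$
G_j^{\mathrm T}v_j=\gamma-\frac\varepsilon2\|p_j\|_A^2,
$$

and

$$
(G_k-G_j)^{\mathrm T}v_j-\tfrac12B_{jk}\le-\frac\varepsilon2(p_k-p_j)^{\mathrm T}Ap_j-\frac\varepsilon4\|p_k-p_j\|_A^2\le\frac\varepsilon4\|p_j\|_A^2.
$$

By (14), $\|p_j\|_A^2\ge1/96$. Hence (9) gives

$$
\phi^\pm(x_j+v_j)\le\phi^\pm(x_j)+\gamma-\frac{\varepsilon}{384}=\phi^\pm(x_j)-\gamma.
$$

This is condition 2. All the points have norm bounded by an absolute constant, so Lemma 5 applies. □

### 5.4. Consequences

Theorems 1–4 together give the rates announced in Section 1.

**Corollary 1.** *For Algorithm 1, as $N\to\infty$,*

$$
\sup_{(F,x_0)\in\mathcal P_m(L,D)}\ \min_{0\le k<N}u(x_k)=
\begin{cases}\Theta(N^{-2/3}),&m=2,\\ \Theta(N^{-1/2}),&m\ge3,\end{cases}
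$$

*with constants depending only on $L$, $D$ and $\sigma$.*

The lower bounds extend to related methods. The *GEM update* with constant step $t$ is $x_{k+1}=x_k+ts(x_k)$. The *DualProj update* replaces $s(x_k)$ by the projection of $-\frac1m\sum_i\nabla f_i(x_k)$ onto the cone $\{s:\nabla f_i(x_k)^{\mathrm T}s\le0,\ i=1,\dots,m\}$ (Quinton and Rey 2024).

**Corollary 2.** *Theorems 3 and 4 also hold for:*

1. *the Hessian-based form of the method, started with $f_1$ as the selected objective;*
2. *the GEM and DualProj updates with any fixed step $t>0$, with $c$ depending also on $t$ and $m$.*

*For GEM with $t\le\min\{1,1/L\}$, Theorems 1 and 2 hold as well, with $t$ in place of $t_*$.*

**Proof:** In the examples, all objectives are affine near the iterates, all multipliers are positive, and $\theta(x_k)<0$. Item 1 follows from Remark 1.

For GEM, replace $-e^{\mathrm T}x$ by $-e^{\mathrm T}x/t$ in (10). Then $s(x_k)=d_k/t$, so the trajectory is unchanged.

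For DualProj, use $-me^{\mathrm T}x/t$ instead, and decrease $\eta$ so that $\eta\le1/(5t)$. Both constructions have $\lambda_{ik}\ge1/(5m)$. Therefore

$$
\frac{d_k}t=-\frac1m\sum_{i=1}^m\nabla f_i(x_k)-\sum_{i\ge2}\Big(\frac{\lambda_{ik}}{t\eta}-\frac1m\Big)\nabla f_i(x_k),
$$

with nonnegative coefficients in the last sum. Also $\nabla f_1(x_k)^{\mathrm T}d_k<0$, and $\nabla f_i(x_k)^{\mathrm T}d_k=0$ for $i\ge2$. These are the optimality conditions of the projection. In both cases, the rest of the proof of Lemma 5 applies with different constants.

Finally, a constant step $t\le\min\{1,1/L\}$ satisfies the Armijo inequality, so Lemma 2 and Section 4 apply. □

**Remark 2.** Corollary 2 shows that constant-step DualProj has no $O(1/N)$ guarantee for $u$ on smooth convex problems, however small the fixed step. This is consistent with Hu et al. (2026, Theorem 3), because their monotonicity hypothesis fails in our examples. The multipliers in each example are bounded, so the boundedness condition used by Quinton and Rey (2024) for UPGrad would not remove the slowdown here.

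**Remark 3.** The source paper stops when $|\theta(x_k)|<tol$. By (4), Algorithm 1 reaches this test in $O(1/tol)$ iterations. In the examples of Theorem 3, item 1, and Theorem 4, we have $|\theta(x_k)|=\frac12\kappa^2\delta_k\ge c/N$ for all $k<N$. The worst-case count is therefore $\Theta(1/tol)$ for every $m\ge2$.

## 6. Conclusions

This paper determines the worst-case rate of the descent-direction-constrained gradient method for convex objectives with Lipschitz gradients and a bounded level set. For the best of the first $N$ iterates, the exponent is $2/3$ with two objectives and $1/2$ with three or more. Steepest common descent has exponent $1$ and convergent iterates. The method studied here can lose both properties, already for two objectives in four variables.

The upper bounds concern the first-order form only. The lower bounds for the Hessian-based form use problems that are not strongly convex and whose Hessians are not uniformly Lipschitz as $N$ grows. They do not address its local behavior under strong convexity, and its rate with a fixed Lipschitz constant for the Hessians remains open. It is also open how much a step length chosen as a function of $N$ can improve the exponents.

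## References

Anonymous (n.d.) A descent-direction-constrained method for multiobjective optimization. Manuscript submitted to an INFORMS journal.

Bolte, J., E. Pauwels (2022) Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603.

Cao, J., R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari (2025) On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155.

Chaudhry, A., M. Ranzato, M. Rohrbach, M. Elhoseiny (2019) Efficient lifelong learning with A-GEM. *International Conference on Learning Representations*.

Cohen, J. M., S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar (2021) Gradient descent on neural networks typically occurs at the edge of stability. *International Conference on Learning Representations*.

Fliege, J., L. M. Graña Drummond, B. F. Svaiter (2009) Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20(2):602–626.

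Fliege, J., B. F. Svaiter (2000) Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494.

Fliege, J., A. I. F. Vaz, L. N. Vicente (2019) Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34(5):949–959.

Graña Drummond, L. M., B. F. Svaiter (2005) A steepest descent method for vector optimization. *Journal of Computational and Applied Mathematics*, 175(2):395–414.

Hu, Z., K. Ho, Y. Yu (2026) A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

Lopez-Paz, D., M. Ranzato (2017) Gradient episodic memory for continual learning. *Advances in Neural Information Processing Systems*, 30.

Miettinen, K. (1999) *Nonlinear Multiobjective Optimization*. Kluwer, Boston.

Quinton, P., V. Rey (2024) Jacobian descent for multi-objective optimization. arXiv:2406.16232.

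Rote, G. (1992) The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361.

Tanabe, H., E. H. Fukuda, N. Yamashita (2023) Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters*, 17:333–350.

Taylor, A. B., J. M. Hendrickx, F. Glineur (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345.

Zinkevich, M. (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*, 928–936.
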